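\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\card}{\operatorname{card}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[The Cost of Preserving Small-Gain Stability]{The Cost of Preserving Small-Gain Stability\\ in Compositional Symbolic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under small-gain hypotheses, a network of incrementally stable control systems is approximately bisimilar to a network of finite systems obtained by gridding. We determine the cost of requiring that the finite network satisfy these hypotheses too. We consider scalar subsystems on $[0,1]$ and deterministic models that track them one by one, under equal inputs, with precision $\eps<1/2$. Over all networks with gain $a<1$ in the maximum norm, the worst-case number of bits per subsystem is exactly $\lceil\gamma\log_2(1/(2\eps))\rceil$, where $\gamma=\log 2/\log(2/(1+a))$. The exponent of $1/\eps$ in the number of states thus rises from $1$ to $\gamma$, which is unbounded as $a\to1$. We also give one network of two subsystems, with a nonlinear gain, for which $O(\eps^{-2})$ grid points suffice but models that inherit the hypotheses need $\exp(\eps^{-1+o(1)})$ states.
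\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite one, on which verification and design can be done algorithmically. For interconnected systems one seeks a separate model for each subsystem. Such models were constructed by Tazaki and Imura \cite{TI} for stabilizable linear subsystems. Pola, Pepe and Di Benedetto \cite{PPD} treated incrementally input-to-state stable nonlinear subsystems, under a small-gain condition on each strongly connected component. Later work covers nonlinear small-gain conditions in maximum form \cite{SZ}, infinite networks \cite{LNZ} and approximate composition \cite{BSJS}. For scalar subsystems on $[0,1]$ with gain $a<1$ in the maximum norm, about $1/((1-a)\eps)$ grid points per subsystem give precision $\eps$, however large the network is.

The grid model loses the property on which it is built. For $x_1^+=ax_2$, $x_2^+=ax_1$, the rounding rule of \cite{PPD} with step $\eta$ makes both $(0,0)$ and $(\eta,\eta)$ equilibria. The model can thus remember forever an initial state that the plant forgets, and it cannot replace the plant in the component-by-component stability analysis of \cite{PPD}. It is natural to ask for a stronger theorem, in which the finite network satisfies the hypotheses of \cite{PPD} again. We call such a finite network \emph{small-gain}.

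We prove this stronger theorem for scalar subsystems that contract in the maximum norm, and we find its exact price. All models are deterministic. Unless stated otherwise, they are related to the plant subsystem by subsystem and under equal inputs, as grid models are. Put
\begin{equation}\label{gamma}
\gamma(a)=\frac{\log 2}{\log\frac{2}{1+a}},\qquad 0<a<1.
\end{equation}
Every network with gain $a$ has a small-gain model with fewer than $2(2\eps)^{-\gamma(a)}$ states per subsystem (Theorem \ref{upper}). For an explicit piecewise affine network, which depends on $a$ and $\eps$, every small-gain model has at least $(2\eps)^{-\gamma(a)}$ states in almost every subsystem (Theorem \ref{lower}). The two bounds give the same number of bits. For $a=0.9$ and $\eps=0.01$ this number is $77$, against $10$ for the grid.

Three further results show that the obstruction persists in other settings. First, the exponent is unchanged if the two networks are only required to be approximately bisimilar as a whole, with no matching of inputs (Theorem \ref{plain}). Second, for models that respect the interconnection graph, the small-gain requirement can be replaced by any bound on the settling time that is independent of the size of the network (Theorem \ref{settle}). Third, for one fixed network of two subsystems with a nonlinear gain, small-gain models need $\exp(\eps^{-1+o(1)})$ states, while the grid has polynomial size (Theorem \ref{two}).

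The closest lower bounds that we know are those of Delimpaltadakis and Gleizer \cite{DG}, who bound the size of abstractions of autonomous systems through the entropy of trajectories. Accuracy alone cannot give our bounds, since the grid is both accurate and small. Models whose states are recent input sequences \cite{LGG,ZAG} forget their initial state by construction, at a cost exponential in the length of the sequences. We know of no earlier bound on how small a stability-preserving model can be. Our construction uses the overlapping intervals of $\beta$-encoders \cite{DDGV}, with $\beta=2/(1+a)$. Redundant digits are also used to stabilize the leading digits of iterative solvers \cite{McI}, and storing every stage of a computation is a standard route to self-stabilization \cite{AV}. The main contribution is the converse, which shows that this encoding is optimal. Its proof uses the nested equivalences of the theory of definite automata \cite{PRS}, and a counting argument in the spirit of lower bounds for deterministic approximate counting \cite{ABJ}.

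\section{Networks of Control Systems}

We study networks $\Sigma$ of the form
\begin{equation}\label{net}
x_i(t+1)=f_i(x(t),u_i(t)),\qquad x_i(t)\in[0,1],\quad u_i(t)\in\cU_i,\quad i\in[1;N],
\end{equation}
where $\cU_i$ is a compact box and $f_i:[0,1]^N\times\cU_i\to[0,1]$ is Lipschitz. The graph of $\Sigma$ has an edge $j\to i$ when $f_i$ depends on $x_j$, and $P(i)$ is the set of these $j$. Let $\omega\in\mathcal K$ satisfy $\omega(s)<s$ for $s>0$. We say that $\Sigma$ has \emph{gain $\omega$} if
\[
|f_i(x,u_i)-f_i(x',u_i)|\le\omega(\|x-x'\|)\qquad\text{for all }i,x,x',u_i,
\]
and \emph{gain $a$} if this holds with $\omega(s)=as$. Throughout, $0<a<1$ and $0<\eps<1/2$. The Appendix collects notation and recalls approximate bisimulation.

The hypotheses of \cite{PPD} make sense for arbitrary metric state and input spaces. Write $\mathbf d_i$ for the distance between the $i$-th components of two states. For a function $V_i$ of these two components, write $V_i^+$ for its value after one step with inputs $u_i,u_i'$.
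\begin{itemize}
\item[(A1)] There are functions $V_i$, functions $\underline\alpha_i,\overline\alpha_i,\rho_i\in\mathcal K_\infty$ and $\sigma_{ij},\sigma_i\in\mathcal K\cup\{0\}$ such that $\underline\alpha_i(\mathbf d_i)\le V_i\le\overline\alpha_i(\mathbf d_i)$ and
\[
V_i^+-V_i\le-\rho_i(V_i)+\sum_{j\ne i}\sigma_{ij}(\mathbf d_j)+\sigma_i(\mathbf d(u_i,u_i')).
\]
\item[(A2)] For each strongly connected component there are $\chi_i\in\mathcal K_\infty$, a positive diagonal matrix $A$, and a nonnegative matrix $C$ with zero diagonal, such that $r(A^{-1}C)<1$ and, within the component, $\rho_i\ge A_{ii}\chi_i$ and $\sigma_{ij}\circ\underline\alpha_j^{-1}\le C_{ij}\chi_j$ for $j\neq i$.
\end{itemize}
Both hold if $V_i=\Phi(\mathbf d_i)$ with $\Phi\in\mathcal K_\infty$ and
\begin{equation}\label{mu}
V_i^+\le\mu\max_jV_j+\sigma_i(\mathbf d(u_i,u_i')),\qquad 0<\mu<1/N.
\end{equation}
Indeed, for $\rho_i=(1-\mu)\Id$, $\sigma_{ij}=\mu\Phi$ and $\chi_i=\Id$, the row sums of $A^{-1}C$ are at most $(N-1)\mu/(1-\mu)<1$. A network with gain $a$ satisfies \eqref{mu} with $\Phi(s)=s^p$ and $p$ large. The networks in our lower bounds also satisfy $f_i(0,0)=0$, and they extend to all real arguments by projection. They therefore belong to the class studied in \cite{PPD}.

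A \emph{symbolic network} consists of finite sets $Q_i$, nonempty sets of labels, outputs $H_i:Q_i\to[0,1]$, and updates
\[
q_i(t+1)=g_i(q(t),v_i(t)),\qquad i\in[1;N],
\]
defined for all $q\in\prod_jQ_j$ and all labels $v_i$. Its graph is defined as for $\Sigma$. It \emph{respects the graph of $\Sigma$} if $g_i$ depends on $q_j$ only for $j\in P(i)\cup\{i\}$. We assume this only where we say so.

\begin{definition}\label{model}
A symbolic network with label sets $\cU_i$ is an \emph{$\eps$-model} of $\Sigma$ if there are relations $\cR_i\subseteq[0,1]\times Q_i$, each projecting onto both factors, such that:
\begin{itemize}
\item[(i)] $|y-H_i(p)|\le\eps$ for all $(y,p)\in\cR_i$;
\item[(ii)] if $(x_j,q_j)\in\cR_j$ for all $j$, then $(f_i(x,u_i),g_i(q,u_i))\in\cR_i$ for all $i$ and $u_i$.
\end{itemize}
\end{definition}

The product of the $\cR_i$ is then an $\eps$-approximate bisimulation. Only finitely many maps $g_i(\cdot,u_i)$ occur, so the labels can be merged into a finite set. If $\Sigma$ has gain $\omega$, rounding $f_i$ to a grid of step at most $\eps-\omega(\eps)$ gives an $\eps$-model, with $\cR_i=\{(y,p):|y-p|\le\eps\}$ and
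\begin{equation}\label{grid}
\card Q_i=\lceil1/(\eps-\omega(\eps))\rceil+1.
\end{equation}

\begin{definition}
A symbolic network is \emph{small-gain} if it satisfies (A1) and (A2) for some metrics on its state and label sets. It \emph{settles in $T$ steps} if, for each constant input, its state at time $T$ is independent of its initial state.
\end{definition}

\section{Results}

We proceed in four steps. Section \ref{s1} describes small-gain symbolic networks combinatorially, and Section \ref{s2} constructs them. Section \ref{s3} proves that the construction is optimal. Section \ref{s4} weakens the requirements on the model.

\subsection{Small-gain symbolic networks}\label{s1}

A \emph{filtration} of a symbolic network is a sequence of equivalence relations $\sim_0,\sim_1,\dots$ on each $Q_i$ with the following properties. The relation $\sim_0$ has one class, $\sim_{k+1}$ refines $\sim_k$, some $\sim_K$ is equality on every $Q_i$, and
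\begin{equation}\label{filt}
q_j\sim_kq_j'\ \text{ for all }j\quad\Longrightarrow\quad g_i(q,v_i)\sim_{k+1}g_i(q',v_i)\ \text{ for all }i,v_i.
\end{equation}
Such a network forgets its initial state after $K$ steps, under every input sequence. The next result also shows that the exact form of the small-gain condition is immaterial.

\begin{proposition}\label{equiv}
For a symbolic network the following are equivalent.
\begin{itemize}
\item[(i)] It is small-gain.
\item[(ii)] There are nonnegative functions $V_i$ on $Q_i\times Q_i$, vanishing exactly on the diagonal, such that $\sum_iV_i$ strictly decreases whenever two distinct states are updated with the same labels.
\item[(iii)] Statement (ii) holds with $\max_iV_i$ in place of $\sum_iV_i$.
\item[(iv)] It has a filtration.
\end{itemize}
\end{proposition}

\begin{proof}
Form a directed graph on the triples $(j,p,p')$ with $p\ne p'$ in $Q_j$. Whenever $q,q'$ differ only in component $j$ and $g_i(q,v_i)\ne g_i(q',v_i)$, draw an edge from $(j,q_j,q_j')$ to $(i,g_i(q,v_i),g_i(q',v_i))$.

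Under (ii) or (iii), the number $V_j(p,p')$ strictly decreases along edges, so this graph is acyclic. Under (i), the indices on a cycle would lie in one strongly connected component. For that component put $\lambda^T=(1,\dots,1)(A-C)^{-1}$, which is positive by the Neumann series. For equal labels and states that differ only at an index $j$ of the component, (A1) and (A2) give
\[
\sum_i\lambda_iV_i^+\le\lambda_jV_j-\chi_j(V_j)<\lambda_jV_j,
\]
where the sum is over the component. So the graph is again acyclic.

Suppose it is acyclic, and let $K$ exceed its number of vertices. Let $\sim_k$ be equality for $k\ge K$. For $k=K-1,\dots,0$, declare $p\sim_kp'$ in $Q_j$ if $g_i(q,v_i)\sim_{k+1}g_i(q',v_i)$ for all $i,v_i$ and all $q,q'$ that agree outside $j$ and have $q_j=p$, $q'_j=p'$. By induction these are nested equivalence relations. Changing one component at a time gives \eqref{filt}. A pair with $p\not\sim_0p'$ would start a walk with $K$ edges, which is impossible. This proves (iv).

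Assume (iv) and fix $0<\mu<1/N$. For $p\ne p'$ let $V_i(p,p')=\mu^k$, where $k$ is the largest index with $p\sim_kp'$, and let $V_i(p,p)=0$. This is a metric on $Q_i$. Give the labels the discrete metric. Then \eqref{filt} implies \eqref{mu} with $\Phi=\sigma_i=\Id$, and (i)--(iii) follow.
\end{proof}

\subsection{Construction of small-gain models}\label{s2}

\begin{theorem}\label{upper}
Let $\Sigma$ have gain $\omega$. Put $\varrho_0=1/2$ and $\varrho_{k+1}=(\varrho_k+\omega(\varrho_k))/2$, and let $T$ be the least index with $\varrho_T\le\eps$. Then $\Sigma$ has a small-gain $\eps$-model with $2^T$ states per subsystem, which respects the graph of $\Sigma$ and settles in $T$ steps. For gain $a$,
\begin{equation}\label{bits}
T=\Big\lceil\gamma(a)\log_2\frac1{2\eps}\Big\rceil,\qquad\text{so that}\quad 2^T<2(2\eps)^{-\gamma(a)}.
\end{equation}
\end{theorem}

\begin{proof}
The sequence $\varrho_k$ decreases to a fixed point of $\omega$, hence to $0$. For gain $a$ it equals $2^{-1-k/\gamma(a)}$, which gives \eqref{bits}.

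To each binary word $w$ of length $k\le T$ we attach an interval $I(w)$ with radius $\varrho_k$ and center $c(w)$. The empty word gets $[0,1]$, and
\[
I(w0)=[c(w)-\varrho_k,\ c(w)+\omega(\varrho_k)],\qquad I(w1)=[c(w)-\omega(\varrho_k),\ c(w)+\varrho_k].
\]
The union of these two intervals is $I(w)$. Let $Q_i=\{0,1\}^T$, $H_i=c$ and $\cR_i=\{(y,p):y\in I(p)\}$. These relations project onto both factors and satisfy Definition \ref{model}(i).

Write $w|k$ for the prefix of length $k$. Define $w=g_i(q,u_i)$ one letter at a time: for $0\le k<T$, letter $k+1$ is $0$ exactly when
\[
z_k:=f_i\big(c(q_1|k),\dots,c(q_N|k),u_i\big)\le c(w|k).
\]
Suppose $x_j\in I(q_j)$ for all $j$, and let $y=f_i(x,u_i)$. Then $|y-z_k|\le\omega(\varrho_k)$ for each $k$. If $y\in I(w|k)$ and $z_k\le c(w|k)$, we get $y\le c(w|k)+\omega(\varrho_k)$, so $y\in I(w|(k+1))$. The other case is symmetric. By induction $y\in I(w)$, which is Definition \ref{model}(ii).

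The first $k+1$ letters of $w$ depend only on $u_i$ and on the first $k$ letters of the words $q_j$, $j\in P(i)$. Hence the model respects the graph, and equality of prefixes is a filtration with $K=T$.
\end{proof}

\subsection{The matching lower bound}\label{s3}

The core of the argument concerns an integer sum whose binary terms are revealed one by one. An observer keeps a record that can be refined but never revised. At each stage the record must locate the final sum within $1/b$ times the number of unrevealed terms.

\begin{lemma}\label{count}
Let $0<b<1$ and let $3\le m<n$ be integers. Put
\[
Z=[0;\lfloor n/b\rfloor-n+1],\qquad\Omega=Z\times\{0,1\}^{n-1},\qquad S(z,\xi)=z+\sum_{s=1}^{n-1}\xi_s.
\]
Let $\cP_m,\dots,\cP_{n-1}$ be partitions of $\Omega$ such that:
\begin{itemize}
\item[(a)] $\cP_{s-1}$ refines $\cP_s$ for $m<s<n$;
\item[(b)] each cell of $\cP_s$ is invariant under changes of $\xi_1,\dots,\xi_s$;
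\item[(c)] $\max S-\min S\le s/b$ on each cell of $\cP_s$.
\end{itemize}
Then $\card\cP_m\ge((n-1)/m)^{\gamma(b')}$, where $b'=b(1-2/m)$.
\end{lemma}

\begin{proof}
For a cell $F\in\cP_s$ put
\[
Y_s(F)=\Big\{z+\sum_{t>s}\xi_t:(z,\xi)\in F\Big\},\qquad\ell_s(F)=\card Y_s(F)+s-1.
\]
By (b), $S(F)=Y_s(F)+[0;s]$, so (c) gives $\ell_s(F)\le s/b$. Add the partition $\cP_n=\{\Omega\}$ and set $\ell_n(\Omega)=\lfloor n/b\rfloor$, so that this bound also holds for $s=n$.

Let $m<s\le n$, and let $F\in\cP_s$ split into the cells $F_1,\dots,F_\nu$ of $\cP_{s-1}$. Then
\begin{equation}\label{split}
\sum_{l=1}^\nu\big(\ell_{s-1}(F_l)-(s-2)\big)=\sum_{l=1}^\nu\card Y_{s-1}(F_l)\ge\ell_s(F)-(s-2).
\end{equation}
Indeed, for $s<n$ the sets $Y_{s-1}(F_l)$ cover $Y_s(F)+\{0,1\}$, which has at least $\card Y_s(F)+1$ elements. For $s=n$ they cover $Z$. Since $s-2\ge b's/b\ge b'\ell_s(F)$, inequality \eqref{split} gives
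\[
\frac1\nu\sum_l\ell_{s-1}(F_l)\ge\frac{\ell_s(F)}\nu+\Big(1-\frac1\nu\Big)(s-2)\ge\Big(b'+\frac{1-b'}\nu\Big)\ell_s(F).
\]

Write $\gamma'=\gamma(b')>1$. The function $t\mapsto t+\gamma'\log(b'+(1-b')e^{-t})$ is convex. It vanishes at $0$, and at $\log2$ by \eqref{gamma}. It is therefore nonnegative at $\log\nu$ for every positive integer $\nu$. With Jensen's inequality we obtain
\[
\sum_l\ell_{s-1}(F_l)^{\gamma'}\ge\nu\Big(b'+\frac{1-b'}\nu\Big)^{\gamma'}\ell_s(F)^{\gamma'}\ge\ell_s(F)^{\gamma'}.
\]
Summing over cells and iterating from $s=n$ yields
\[
(m/b)^{\gamma'}\card\cP_m\ge\sum_{F\in\cP_m}\ell_m(F)^{\gamma'}\ge\lfloor n/b\rfloor^{\gamma'}\ge((n-1)/b)^{\gamma'}.\qedhere
\]
\end{proof}

We now define networks in which almost every subsystem must act as this observer. Let $\cG$ be a directed graph on $[1;N]$ without loops, with predecessor sets $P(i)$. The network $\Sigma(\cG,n)$ has inputs $u_i=(u_{i0},(u_{ij})_{j\in P(i)})$ with entries in $[0,1]$, and
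\begin{equation}\label{hard}
f_i(x,u_i)=\Big(u_{i0}-a\min_{J\subseteq P(i)}\Big\{\frac{\card J}n+\max_{j\in P(i)\setminus J}(u_{ij}-x_j)_+\Big\}\Big)_+ .
\end{equation}
It is piecewise affine and has gain $a$. The input $(y,0,\dots,0)$ makes $f_i$ identically equal to $y$.

Put $m=\lceil2\eps n\rceil$. As $n\to\infty$, the bound of Lemma \ref{count} with $b=a$ tends to $(2\eps)^{-\gamma(a)}$. We can therefore fix $n=n(a,\eps)$ such that $3\le m<n$ and
\begin{equation}\label{choice}
((n-1)/m)^{\gamma(a(1-2/m))}>\big\lceil(2\eps)^{-\gamma(a)}\big\rceil-1.
\end{equation}
For $h\in[1;N]$, call $\cG$ \emph{$h$-mixing} if, for every set $W$ of $h$ vertices, fewer than $h$ vertices $i$ have $\card(P(i)\cap W)<n-1$.

\begin{theorem}\label{lower}
Let $n=n(a,\eps)$ and let $\cG$ be $h$-mixing. Every small-gain $\eps$-model of $\Sigma(\cG,n)$ satisfies
\[
\card Q_i\ge(2\eps)^{-\gamma(a)}
\]
for all but at most $2nh$ indices $i$. In particular, for the complete graph on any $N>2n^2$ vertices, there are at most $2n^2$ exceptions.
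\end{theorem}

\begin{proof}
Take a filtration, with $\sim_K$ equal to equality, and put
\begin{equation}\label{width}
\Delta_i(k)=\sup\{y'-y:(y,p),(y',p')\in\cR_i,\ p\sim_kp'\}.
\end{equation}
This is nonincreasing in $k$, with $\Delta_i(0)=1$ and $\Delta_i(K)\le2\eps$. For $s\in[1;n-1]$, let $k_s$ be the largest $k\in[0;K]$ such that $\Delta_j(k)>s/n$ for at least $h$ indices $j$. Let $W_s$ consist of $h$ such indices for $k=k_s$. We have $k_1\ge\dots\ge k_{n-1}$.

If $s\ge m$, then $s/n\ge2\eps$. Hence $k_s<K$, and fewer than $h$ indices have $\Delta_i(k_s+1)>s/n$. Discard these indices for every $s\ge m$. Discard also the indices with fewer than $n-1$ predecessors in some $W_s$. At most $2nh$ indices are discarded. Fix a remaining index $i$, so that
\begin{equation}\label{good}
\Delta_i(k_s+1)\le s/n\qquad\text{for }s\in[m;n-1].
\end{equation}

Choose distinct $j_s\in P(i)\cap W_s$ for $s\in[1;n-1]$. Then choose pairs $(y_s^0,p_s^0)$ and $(y_s^1,p_s^1)$ in $\cR_{j_s}$ with
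\[
p_s^0\sim_{k_s}p_s^1,\qquad y_s^1-y_s^0>s/n.
\]
Let $\Omega$ be as in Lemma \ref{count} with $b=a$, and let $(z,\xi)\in\Omega$. Define $x(\xi)$ and $q(\xi)$ by placing $(y_s^{\xi_s},p_s^{\xi_s})$ in component $j_s$, and a fixed related pair in every other component. Define $u_i(z)$ by $u_{i0}=a(z+n-1)/n\in[0,1]$, by $u_{ij_s}=y_s^1$, and by $u_{ij}=0$ for the other $j$.

Let $w$ be the number of zeros of $\xi$. We claim that the minimum in \eqref{hard} is $w/n$. This value is attained by $J_0=\{j_s:\xi_s=0\}$, and larger sets do no better. If $J$ omits $l\ge1$ elements of $J_0$, then $\card J\ge w-l$, and one omitted element $j_s$ has $s\ge l$. The maximum then exceeds $l/n$, which proves the claim. Consequently
\[
f_i(x(\xi),u_i(z))=\frac an\,S(z,\xi).
\]
By Definition \ref{model}(ii), this number is $\cR_i$-related to $p(z,\xi):=g_i(q(\xi),u_i(z))$.

For $s\in[m;n-1]$, let $\cP_s$ partition $\Omega$ according to the $\sim_{k_s+1}$-class of $p(z,\xi)$. Condition (a) holds because $k_{s-1}\ge k_s$. For $t\le s$ we have $p_t^0\sim_{k_s}p_t^1$, so \eqref{filt} gives (b). Condition (c) follows from \eqref{good}. Since $\card Q_i\ge\card\cP_m$, Lemma \ref{count} and \eqref{choice} give the bound. Finally, the complete graph is $n$-mixing.
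\end{proof}

By Theorems \ref{upper} and \ref{lower}, the integer $T$ in \eqref{bits} is the least number of bits per subsystem with which every network of gain $a$ has a small-gain $\eps$-model. When $2\eps=((1+a)/2)^T$, the least number of states is exactly $2^T$. Note that $\gamma(1/2)\approx2.41$, $\gamma(0.9)\approx13.51$, and $\gamma(a)\sim2\log2/(1-a)$ as $a\to1$.

\subsection{Weaker requirements on the model}\label{s4}

We first replace Definition \ref{model} by the notion of approximate bisimilarity used in \cite{PPD}. It requires neither local relations nor equal inputs.

\begin{theorem}\label{plain}
Let $\eps<a(1-a)/8$. There is a network $\Sigma'$ with gain $a$ such that every small-gain symbolic network approximately bisimilar to $\Sigma'$ with precision $\eps$ has a component with at least $(a(1-a)/(8\eps))^{\gamma(a)}$ states.
\end{theorem}

\begin{proof}
Put $\eps'=4\eps/(a(1-a))<1/2$. Let $\Sigma$ be the network \eqref{hard} with $n=n(a,\eps')$, on the complete graph with $N>2n^2$ vertices. We move its inputs into the state.

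For each $i$, choose finitely many functions $\phi_{il}$ of the form $f_i(\cdot,u_i)$ such that every function of this form is uniformly within $\eps$ of one of them. Let $\pi(y)=\min\{1,y/a\}$, applied to vectors componentwise. Define $\Sigma'$ by
\[
x_i^+=F_i(x,z):=a\max_l\min\{z_{il},\phi_{il}(\pi(x))\},\qquad z_{il}^+=u'_{il}\in[0,1].
\]
The inputs of the $x_i$-subsystems have no effect. Each $\phi_{il}\circ\pi$ is $1$-Lipschitz, so $\Sigma'$ has gain $a$.

Consider a symbolic network as in the statement. Every state $\bar q$ of it is related to a state of $\Sigma'$ within $\eps$ of $H(\bar q)$, and every transition from $\bar q$ is matched. So for the $x_i$-components and every label,
\[
|H_i(g_i(\bar q,v_i))-F_i(H(\bar q))|\le(1+a)\eps.
\]
Every state of $\Sigma'$ is related to a symbolic state. Hence each $z$-component has a low state, with output at most $\eps$, and a high state, with output at least $1-\eps$.

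Given $u_i$, select $l$ with $\phi_{il}$ within $\eps$ of $f_i(\cdot,u_i)$. For a state $q$ of the $x$-components, let $\hat g_i(q,u_i)$ be the value of $g_i$, at a fixed label, when component $z_{il}$ is high and all other $z$-components are low. The maximum in $F_i$ is then within $\eps$ of $\phi_{il}(\pi(H(q)))$. With $\hat H_i=\pi\circ H_i$ we obtain
\[
|\hat H_i(\hat g_i(q,u_i))-f_i(\hat H(q),u_i)|\le\frac{(1+a)\eps}a+2\eps\le(1-a)\eps'.
\]
It follows that the relations $|y-\hat H_i(p)|\le\eps'$ satisfy Definition \ref{model} for $\Sigma$ with precision $\eps'$. They project onto $[0,1]$ because $f_i$ can be made equal to any constant. A filtration for $g$ restricts to one for $\hat g$. By Theorem \ref{lower}, some component has at least $(2\eps')^{-\gamma(a)}$ states.
\end{proof}

We next drop the Lyapunov functions, and ask only that the model settle. This needs sparse graphs, which we obtain by the deletion method of Erd\H{o}s \cite{Erd}.

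\begin{lemma}\label{graph}
Given $n$ and $0<\delta<1$, there is $d$ with the following property. For every $L\ge2$ and all large $N$, some $\lceil\delta N\rceil$-mixing graph on $[1;N]$ has in-degrees at most $d$ and no cycle of length at most $L$. Here cycles ignore orientation, and include loops and double edges.
\end{lemma}

\begin{proof}
Let $h=\lceil\delta N\rceil$. Each vertex makes $d$ independent uniform choices of a predecessor. For a fixed set $W$ of size $h$, call a vertex bad if fewer than $n-1$ of its choices lie in $W$. These events are independent. For $d$ large in terms of $n$ and $\delta$, each has probability at most $8^{-2/\delta}$. The probability that some $W$ has at least $h/2$ bad vertices is then at most $4^N8^{-N}$.

The expected number of cycles of length $l$ is at most $N^l(2d/N)^l$. So with probability at least $1/2$ there are at most $2\sum_{l\le L}(2d)^l$ cycles of length at most $L$. Fix an outcome with this property in which every $W$ has fewer than $h/2$ bad vertices, and delete an edge from each of these cycles. For large $N$, fewer than $h/2$ vertices lose an incoming edge, so the graph is $h$-mixing.
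\end{proof}

\begin{theorem}\label{settle}
Given $a$, $\eps$ and $0<\theta<1$, there is $d$ such that for every $T\ge1$ some network with gain $a$ and in-degrees at most $d$ has the following property. Every $\eps$-model that respects its graph and settles in $T$ steps has at least $(2\eps)^{-\gamma(a)}$ states in all but a fraction $\theta$ of the subsystems.
\end{theorem}

\begin{proof}
Let $n=n(a,\eps)$. Take $\cG$ from Lemma \ref{graph} with $\delta=\theta/(4n)$, $L=2T$, and $N$ so large that $2n\lceil\delta N\rceil\le\theta N$. Consider a model of $\Sigma(\cG,n)$ as in the statement. By Theorem \ref{lower}, it suffices to build a small-gain $\eps$-model on subsets $E_i\subseteq Q_i$.

For a constant input $u$, let $e(u)$ be the state reached at time $T$. It is an equilibrium. Let $E_i$ be the set of all values $e_i(u)$. Let $B_i(k)$ be the set of vertices with a directed path to $i$ of fewer than $k$ edges. The state of $i$ at time $k$ depends only on the inputs in $B_i(k)$ and the initial states in $B_i(k+1)$. As there are no short cycles, the sets $\{i\}$ and $B_j(T)$, $j\in P(i)$, are pairwise disjoint.

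Thus, given $p\in\prod_jE_j$ and $u_i$, we can extend $u_i$ to an input $u$ with $e_j(u)=p_j$ for all $j\in P(i)$. Put $\tilde g_i(p,u_i)=e_i(u)$. To see that this is well defined, let $u'$ be another such extension. Run the model with input $u$ from the state $e(u)$ with its $i$-th component replaced by $e_i(u')$. Since $i\notin B_j(T)$, each predecessor $j$ stays at $p_j$ through time $T-1$. Component $i$ therefore stays at $e_i(u')$ through time $T$, which forces $e_i(u')=e_i(u)$.

Restrict the relations $\cR_j$ to the sets $E_j$. Suppose $(x_j,p_j)\in\cR_j$ for all $j$, and let $p^*=\tilde g_i(p,u_i)$. Replace $p_i$ by $p^*$, and $x_i$ by a point related to $p^*$. The value of $f_i$ is unchanged, because $i\notin P(i)$, and the value of $g_i$ is now $p^*$. Hence $(f_i(x,u_i),p^*)\in\cR_i$. Making $f_i$ constant shows that the restricted relations project onto $[0,1]$. So $\tilde g$ defines an $\eps$-model.

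Let $\sim_k$ be the equivalence on $E_i$ generated by the pairs $(e_i(u),e_i(u'))$ with $u=u'$ on $B_i(k)$. These relations are nested, $\sim_0$ has one class, and $\sim_T$ is equality. By transitivity, it suffices to check \eqref{filt} when $k<T$ and a single predecessor $j$ changes along a generating pair. By disjointness, the two arguments of $\tilde g_i$ are then realized by inputs that differ only on $B_j(T)\setminus B_j(k)$. This set does not meet $B_i(k+1)$, so the two values are $\sim_{k+1}$-equivalent. Proposition \ref{equiv} completes the proof.
\end{proof}

\section{An academic example}

The networks above grow as $\eps$ decreases. With a nonlinear gain, a single network exhibits a much larger gap. Let $\psi(t)=t_+/(1+t_+)$ and $N=2$. For $i=1,2$ and a local input $(v_0,v_1,v_2,v_3)\in[-2,2]^4$, put
\begin{equation}\label{ex}
f_i(x,v)=\sat\big(v_0+\psi(\med\{x_1+v_1,\,x_2+v_2,\,v_3\})\big).
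\end{equation}
The median is $1$-Lipschitz and $|\psi(t)-\psi(t')|\le\psi(|t-t'|)$, so the network has gain $\psi$. The function $\Phi(s)=se^{-1/s}$ satisfies $\Phi(\psi(s))\le\Phi(s)/e$ and is Lipschitz. Hence \eqref{mu} holds with $\mu=1/e<1/2$, and so do (A1) and (A2).

\begin{theorem}\label{two}
The network \eqref{ex} has $\eps$-models with $O(\eps^{-2})$ states per subsystem, and small-gain $\eps$-models with at most $2^{3/\eps}$ states per subsystem. There is $c>0$ such that, for all sufficiently small $\eps$, every small-gain $\eps$-model satisfies
\[
\card Q_i\ge\exp\Big(\frac c{\eps\log(1/\eps)}\Big),\qquad i=1,2.
\]
\end{theorem}

\begin{proof}
The first claim is \eqref{grid}. The second follows from Theorem \ref{upper}, because $1/\varrho_{k+1}=1/\varrho_k+1/(2+\varrho_k)$ gives $1/\varrho_k\ge2+2k/5$. For the lower bound we emulate a subsystem with many predecessors by a shallow tree of transitions.

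\emph{Step 1: parameters.} Put $m=\lceil1/\eps\rceil$, $n=2m$ and $\delta=2\eps/m$. For real variables $\zeta_{l,s}$, with $l,s\in[1;n-1]$, let
\[
M=\max_l\big(\text{the $l$-th largest of }\zeta_{l,1},\dots,\zeta_{l,n-1}\big).
\]
There are comparator networks of depth $O(\log n)$ that sort $n$ numbers \cite{AKS}. So $M$ is computed by a complete binary tree of $\max$ and $\min$ gates whose leaves are labeled by variables. Call its depth $D-1$, where $2\le D=O(\log(1/\eps))$. Take $\eps$ so small that $b:=1-8D\eps>0$, and set
\[
\tau=b\delta,\qquad t_l=\frac{l\tau}{1-Dl\tau}\quad(0\le l<n).
\]
The $D$-th iterate of $\psi$ is $\psi^D(t)=t_+/(1+Dt_+)$. Since $n\tau\le4\eps$,
\begin{equation}\label{tl}
\psi^D(t_l)=l\tau,\qquad 0\le t_l-t_{l-1}\le\frac{b\delta}{(1-4D\eps)^2}\le\delta.
\end{equation}

\emph{Step 2: unresolved pairs.} Take a filtration and define $\Delta_j$ by \eqref{width}. For $s\in[1;n-1]$, let $k_s$ be the largest $k\in[0;K]$ with $\max_j\Delta_j(k)>s\delta$. The $k_s$ are nonincreasing in $s$. For $s\ge m$ we have $s\delta\ge2\eps$, so $\Delta_j(k_s+1)\le s\delta$ for both $j$. Choose $j_s\in\{1,2\}$ and $(y_s^0,p_s^0),(y_s^1,p_s^1)\in\cR_{j_s}$ with $p_s^0\sim_{k_s}p_s^1$ and $y_s^1-y_s^0>s\delta$.

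For $\xi\in\{0,1\}^{n-1}$ with $w$ ones, put $\zeta_{l,s}=y_s^{\xi_s}-y_s^1+t_l$. If $l\le w$, the $l$-th largest entry of row $l$ is $t_l$. If $l>w$, the $l$ largest entries include $l-w$ with $\xi_s=0$, and one of these has $s\ge l-w$. The $l$-th largest is then below $t_l-(l-w)\delta\le t_w$. Thus $M_+=t_w$, and $\psi^D(M)=w\tau$ by \eqref{tl}.

\emph{Step 3: evaluation of the tree.} Either subsystem can apply the following maps. Taking $v_0=0$, $v_j\in[-1,1]$, $v_{3-j}=2$ and $v_3=-2$ gives $\psi(x_j+v_j)$, for $j=1,2$. Taking $v=(v_0,0,0,2)$ gives $\sat(v_0+\psi(\max\{x_1,x_2\}))$, and $v=(v_0,0,0,-2)$ gives the same with $\min$.

Fix $i$, and let $(z,\xi)\in\Omega$ as in Lemma \ref{count}. Assign the root of the tree to subsystem $i$, left children to subsystem $1$, and right children to subsystem $2$. We attach to each vertex a pair in the relation of its subsystem, by applying Definition \ref{model}(ii) once per vertex. At a leaf labeled $\zeta_{l,s}$, use $(y_s^{\xi_s},p_s^{\xi_s})$ in component $j_s$, a fixed related pair in the other component, and the first map with $v_{j_s}=t_l-y_s^1$. At a gate, use the pairs of its two children and the corresponding $\max$ or $\min$ map. Take $v_0=0$ everywhere except at the root, where $v_0=\tau z$.

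The nondecreasing map $\psi$ commutes with $\max$ and $\min$. Hence the real value at the root is
\[
\tau z+\psi^D(M)=\tau S(z,\xi)\le\tau n/b=4\eps,
\]
and no saturation occurs. Let $\cP_s$ partition $\Omega$ by the $\sim_{k_s+1}$-class of the symbolic state at the root. Condition (a) of Lemma \ref{count} holds as before. Applying \eqref{filt} from the leaves upward gives (b). Condition (c) holds because $\Delta_i(k_s+1)\le s\delta=\tau s/b$.

By convexity, $\log(2/(1+b'))\le(1-b')\log2$, so $\gamma(b')\ge1/(1-b')$. Here $1-b'\le(8D+2)\eps$. Therefore
\[
\card Q_i\ge(3/2)^{1/((8D+2)\eps)}.\qedhere
\]
\end{proof}

\section{Conclusions}

For scalar subsystems that contract in the maximum norm, compositional symbolic models can inherit the small-gain hypotheses under which they are built. The worst-case cost for gain $a$ is a change of exponent from $1$ to $\gamma(a)$, and a $\beta$-encoder uses the least possible number of bits. For a nonlinear gain the cost can be nearly exponential in $1/\eps$, already with two subsystems. We have not determined the best exponent for a fixed network with linear gain as $\eps\to0$. Our lower bounds also leave open the size of incrementally stable models that are not small-gain and whose settling time may grow with the network.

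\begin{thebibliography}{99}

\bibitem{ABJ} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. In \emph{Proc. PODS}, 2022.

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.

\bibitem{AV} B. Awerbuch and G. Varghese. Distributed program checking: a paradigm for building self-stabilizing distributed protocols. In \emph{Proc. FOCS}, 1991.

\bibitem{BSJS} S. Belamfedel Alaoui, Saharsh, P. Jagtap and A. Saoud. Compositional approximately bisimilar abstractions of interconnected systems. arXiv:2211.08655, 2022.

\bibitem{DDGV} I. Daubechies, R. A. DeVore, C. S. G\"unt\"urk and V. A. Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory}, 52:874--885, 2006.

\bibitem{DG} G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

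\bibitem{Erd} P. Erd\H{o}s. Graph theory and probability. \emph{Canad. J. Math.}, 11:34--38, 1959.

\bibitem{GP} A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control}, 52:782--798, 2007.

\bibitem{LGG} E. Le Corronc, A. Girard and G. G\"ossler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. In \emph{Proc. IEEE CDC}, 2013.

\bibitem{LNZ} S. Liu, N. Noroozi and M. Zamani. Symbolic models for infinite networks of control systems: a compositional approach. arXiv:2102.03327, 2021.

\bibitem{McI} I. McInerney. Conditions for digit stability in iterative methods using the redundant number representation. arXiv:2205.03507, 2022.

\bibitem{PRS} M. Perles, M. O. Rabin and E. Shamir. The theory of definite automata. \emph{IEEE Trans. Electronic Computers}, EC-12:233--243, 1963.

\bibitem{PPD} G. Pola, P. Pepe and M. D. Di Benedetto. Compositional symbolic models for networks of incrementally stable control systems. arXiv:1404.0048, 2014.

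\bibitem{SZ} A. Swikir and M. Zamani. Compositional synthesis of finite abstractions for networks of systems: a small-gain approach. arXiv:1805.06271, 2018.

\bibitem{TI} Y. Tazaki and J. Imura. Bisimilar finite abstractions of interconnected systems. In \emph{Hybrid Systems: Computation and Control}, 2008.

\bibitem{ZAG} M. Zamani, A. Abate and A. Girard. Symbolic models for stochastic switched systems: a discretization and a discretization-free approach. \emph{Automatica}, 55:183--196, 2015.

\end{thebibliography}

\section{Appendix}

\subsection{Notation}
We write $[m;n]$ for the integers from $m$ to $n$, $\card X$ for the number of elements of $X$, $\|\cdot\|$ for the maximum norm, and $r(A)$ for the spectral radius. Logarithms are natural unless a base is shown. We put $t_+=\max\{t,0\}$ and $\sat(t)=\min\{1,t_+\}$, and $\med$ is the median. A maximum over the empty set is $0$. For sets of integers, $X+Y=\{x+y:x\in X,\ y\in Y\}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of its unbounded members.

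\subsection{Approximate Equivalence}
We use approximate bisimulation \cite{GP} in the form adopted in \cite{PPD}. Consider a network \eqref{net} and a symbolic network with the same index set and arbitrary labels. Write $f$, $g$ and $H$ for the maps with components $f_i$, $g_i$ and $H_i$. A relation $\cR\subseteq[0,1]^N\times\prod_iQ_i$ is an \emph{$\eps$-approximate bisimulation} if each $(x,q)\in\cR$ satisfies:
\begin{itemize}
\item[(i)] $\|x-H(q)\|\le\eps$;
\item[(ii)] for every input $u$, some label $v$ gives $(f(x,u),g(q,v))\in\cR$;
\item[(iii)] for every label $v$, some input $u$ gives $(f(x,u),g(q,v))\in\cR$.
\end{itemize}
The two networks are \emph{approximately bisimilar with precision $\eps$} if some such relation projects onto both $[0,1]^N$ and $\prod_iQ_i$.

\end{document}
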